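\documentclass[10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\allowdisplaybreaks

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Cco}{C_{\mathrm{coop}}}

\title{On the Value of Innovation in the Multiple-Access Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under perfect feedback (PF), the transmitters of a multiple-access channel (MAC) observe the receiver's output. Under independent feedback (IF) they share an independent copy of it, and under doubly-independent feedback (DF) each has its own copy. Kosut, Effros, and Langberg asked whether adapting to the receiver's actual output, which they call innovation, is ever necessary. We show that it is. A two-user MAC with four-letter inputs has a larger sum-capacity under PF than under IF or DF, and its PF region is incomparable with each of the other two. The converse rests on an outer bound for codes whose inputs are asymptotically functions of the messages. On finite two-user MACs that are additive over an abelian group, such codes achieve exactly the Cover-Leung region.

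The value of innovation is nevertheless bounded. Every finite-alphabet $K$-user MAC satisfies $\frac{K}{2K-1}\cC_\PF\subseteq\cC_\IF\subseteq2\,\cC_\PF$, and the factor $2$ is best possible. For the two-user Gaussian MAC with equal powers and unit noise, the power needed for any sum-rate under IF is within $1/2$ of Ozarow's PF value, whereas under DF it is within $1$ of the Cover-Leung value. At low power, IF achieves all of Ozarow's region and more.
\end{abstract}

\section{Introduction}

Feedback can help the transmitters of a multiple-access channel (MAC) in two ways. It tells each of them about the other's message, so that they can cooperate, as in the code of Cover and Leung (CL) \cite{CL}. It also tells them what the receiver has seen, so that they can correct it, as in Ozarow's capacity-achieving code for the Gaussian MAC \cite{Oz}. Kosut, Effros, and Langberg \cite{KEL} call the second use \emph{innovation}. To isolate it, they compare perfect feedback (PF) with feedback of an independent copy of the output. That copy is either shared by the transmitters (independent feedback, IF) or drawn separately for each (doubly-independent feedback, DF).

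They show that the CL region is achievable in all three models. They also show that an independent copy can raise a single user's rate, because the transmitters can \emph{pool} their look at the inputs with the receiver's. They leave open whether PF ever achieves a rate pair that IF does not, whether the two sum-capacities ever differ, whether IF and DF ever differ, and whether Ozarow's rates can be reached without innovation. All of these are parts of one question.

\begin{question}\label{q:main}
Is innovation ever necessary, and if so, how much can it be worth?
\end{question}

We first show that innovation is necessary. Call a sequence of codes \emph{message-determined} if, given the messages, the channel inputs have vanishing entropy rate. For finite two-user MACs we prove (in Theorem~\ref{thm:md}) an outer bound on such codes that holds in all three models. For a class containing the additive MACs over abelian groups, the bound is tight and equals the CL region. Under IF or DF, feedback noise that reaches the receiver uses up rate. Hence, if distinct input pairs give distinct output distributions, only message-determined codes can reach the full-cooperation sum-rate (Theorem~\ref{thm:coop}). PF has no such restriction. This leads (in Theorem~\ref{thm:sep}) to a small MAC whose sum-capacity is strictly larger under PF, and whose PF and IF regions are incomparable.

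We next bound the value of innovation. For every finite $K$-user MAC, IF achieves a fraction $K/(2K-1)$ of any PF rate vector, which is $2/3$ for two users (Theorem~\ref{thm:factor}). In the other direction IF can at most double the PF rates, and there are channels on which it nearly doubles the sum-capacity.

Finally we turn to the two-user Gaussian MAC with equal powers $P$ and unit noise. We prove (in Theorem~\ref{thm:gauss}) that the sum-capacities satisfy
\begin{align*}
C_\PF(P-\tfrac12)&\le C_\IF(P)\le C_\PF(P+\tfrac12),\\
C_\CL(P)&\le C_\DF(P)\le C_\CL(P+1).
\end{align*}
Ozarow's code saves power of order $\sqrt P$ over the CL code. All but a constant of this saving is thus available without innovation, and all but a constant is lost under DF. What matters here is that the transmitters see the \emph{same} output; it need not be the receiver's. At low power, IF strictly contains Ozarow's whole region (Theorem~\ref{thm:low}).

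IF and DF are instances of generalized feedback \cite{Car}. Outer bounds for that setting based on dependence balance \cite{HW} appear in \cite{TU,GK}. For the Gaussian problem above, the cut-set bound and the CL region leave a power gap of order $\sqrt P$. Our converses add a charge for the rate that the receiver spends learning the feedback noise. The discrete converse combines dependence balance with Marton's coupling \cite{Mar}; concentration of measure was used in a relay converse by Zhang \cite{Zh}. The Gaussian converse borrows a telescoping identity from \cite{EGN} and the use of reverse hypercontractivity from \cite{LO}, both developed for relay channels. The closest precursors of our Gaussian code are Ozarow's alternation of signs and the finite-length linear codes of Lapidoth and Wigger \cite{LW}, in which common feedback noise can cancel in the sum of the inputs. The code behind Theorem~\ref{thm:factor} is related to the codes for switched feedback in \cite{KLE}, which also exchange messages and then send them by superposition.

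\section{Model}

\emph{Notation:} Logarithms are natural and $h(\cdot)$ is differential entropy. We write $[1:q]=\{1,\ldots,q\}$ and $Y^i=(Y_1,\ldots,Y_i)$. Dropping the user index denotes the tuple over all users, so $M=(M_1,M_2)$ and $X_i=(X_{1i},X_{2i})$ at time $i$. The pair $(j,k)$ ranges over $(1,2)$ and $(2,1)$, and $\mathsf e$ is an erasure symbol.

We use the models of \cite{KEL}. A MAC is a memoryless channel $p(y|x_1,x_2)$, with finite alphabets except in Section~\ref{sec:gauss}. The messages $M_j\in[1:e^{nR_j}]$ are independent and uniform. Transmitter $j$ sends $X_{ji}=f_{ji}(M_j,Y_j^{i-1})$, and the receiver estimates $M$ from $Y^n$. At time $i$ the channel draws three outputs $Y_i,Y_i',Y_i''$ independently from $p(\cdot|X_i)$, and the feedback is
\begin{align*}
\text{PF: }&Y_{1i}=Y_{2i}=Y_i,\\
\text{IF: }&Y_{1i}=Y_{2i}=Y_i',\\
\text{DF: }&Y_{1i}=Y_i',\quad Y_{2i}=Y_i''.
\end{align*}
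In Section~\ref{sec:factor} there are $K$ transmitters, all observing $Y_i$ under PF and $Y_i'$ under IF.

A sequence of codes \emph{achieves} a rate vector if its rates converge to that vector and its average error probability vanishes. The achievable vectors form the closed regions $\cC_\PF,\cC_\IF,\cC_\DF$. The region $\cR_\CL$ consists of the pairs with
\[
R_j\le I(X_j;Y|U,X_k),\qquad R_1+R_2\le I(X_1,X_2;Y)
\]
for some $p(u)p(x_1|u)p(x_2|u)$. It lies in all three capacity regions \cite{CL}, \cite{Car}, \cite[Theorem~1]{KEL}. The largest sum-rates in these four regions are $C_\PF,C_\IF,C_\DF,C_\CL$. None exceeds the full-cooperation capacity $\Cco=\max_{p(x_1,x_2)}I(X_1,X_2;Y)$.

\section{Message-determined codes and the Cover-Leung region}

In the CL code, each transmitter decodes part of the other's message and then discards the feedback noise. The next definition captures every code with this behavior, however interactive it is.

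\begin{definition}
A sequence of codes is \emph{message-determined} if $H(X_1^n,X_2^n|M_1,M_2)=o(n)$.
\end{definition}

\begin{definition}
Channels $v_1(t_1|x_1)$ and $v_2(t_2|x_2)$ with finite outputs \emph{dominate} a MAC if, for each $(j,k)$ and each fixed $x_k$, the channel $x_j\mapsto p(\cdot|x_1,x_2)$ is a degraded version of $v_j$. The MAC is \emph{separable} if, for each $(j,k)$, the channels $x_j\mapsto p(\cdot|x_1,x_2)$ for different $x_k$ are degraded versions of one another.
\end{definition}

Every MAC has a dominating pair, for instance two identity channels. A MAC that is additive in the sense of \cite{KEL} over an abelian group is separable, since changing $x_k$ only permutes the outputs. Let $\cR(v_1,v_2)$ be the set of pairs with
\begin{equation}\label{eq:Rv}
R_j\le I(X_j;T_j|U),\qquad R_1+R_2\le I(X_1,X_2;Y)
\end{equation}
for some $p(u)p(x_1|u)p(x_2|u)$, where $T_j$ is the output of $v_j$. The support lemma \cite{EK} bounds the alphabet of $U$, so this set is closed.

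\begin{theorem}\label{thm:md}
Let $(v_1,v_2)$ dominate a finite two-user MAC. Under PF, IF, or DF, every pair achieved by message-determined codes lies in $\cR(v_1,v_2)$. If the MAC is separable, then in each model the set of such pairs is exactly $\cR_\CL$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:md}.
\end{IEEEproof}

The idea is that inputs which hardly depend on the feedback noise remain valid when that noise is redrawn, separately for each transmitter. The transmitters are then in effect talking over two one-way channels, and such a conversation leaves their inputs conditionally independent.

\section{Perfect feedback may be better than independent feedback}

Say that a MAC has \emph{distinct rows} if the distributions $p(\cdot|x_1,x_2)$ are different for different pairs $(x_1,x_2)$. The next theorem places no restriction on the codes.

\begin{theorem}\label{thm:coop}
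Consider a finite two-user MAC with distinct rows. If $C_\IF=\Cco$ or $C_\DF=\Cco$, then for every dominating pair, $\cR(v_1,v_2)$ contains a point with sum-rate $\Cco$. If the MAC is also separable, then
\[
C_\IF=\Cco\iff C_\DF=\Cco\iff C_\CL=\Cco.
\]
\end{theorem}

\begin{IEEEproof}
Take IF or DF codes achieving a pair with sum $\Cco$. Since $Y^n$ is not fed back, its distribution given $(M,X^n)$ is $\prod_ip(y_i|X_i)$. By Fano's inequality,
\begin{align*}
n\Cco-o(n)&\le I(M;Y^n)\\
&=I(X^n;Y^n)-I(X^n;Y^n|M)\\
&\le n\Cco-I(X^n;Y^n|M).
\end{align*}
Moreover $H(Y_i|M,Y^{i-1})\ge H(Y_i|M,X^{i-1})$, so
\[
\sum_iI(X_i;Y_i|M,X^{i-1})\le I(X^n;Y^n|M)=o(n).
\]
With distinct rows, $I(X;Y)=0$ only when $H(X)=0$. By compactness, for each $\eta>0$ there is a finite $c$ such that $H(X)\le\eta+c\,I(X;Y)$ for every input distribution. Applying this given $(M,X^{i-1})$ and summing gives $H(X^n|M)\le n\eta+o(n)$. The codes are therefore message-determined, and Theorem~\ref{thm:md} applies. The remaining implications follow from $\cR_\CL\subseteq\cC_\IF\cap\cC_\DF$.
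\end{IEEEproof}

This argument fails under PF, where telling the receiver about its own noise is useful. The following channel is built on that difference. Sending noise back to a receiver is an idea used by Dueck \cite{Du}, and the three-point distribution is, up to relabeling, the source of Cover, El Gamal, and Salehi \cite{CES}.

\begin{example}\label{ex:main}
Let $\cG=\{00,01,10\}$. Each input is a pair of bits, $X_j=(A_j,B_j)$, and the output is $Y=(F,L)$. Here
\[
F=(A_1\oplus N_1,\ A_2\oplus N_2),
\]
with $(N_1,N_2)$ uniform on $\cG$. If $(B_1,B_2)\in\cG$, then $L=(B_1,B_2)$. Otherwise $L$ is drawn independently and uniformly from $\cG$.
\end{example}

\begin{theorem}\label{thm:sep}
For Example~\ref{ex:main},
\[
\max\{C_\IF,C_\DF\}<C_\PF=\log4 .
\]
Also, neither $\cC_\IF$ nor $\cC_\DF$ is contained in $\cC_\PF$.
\end{theorem}

\begin{IEEEproof}
The two components have cooperative capacities $\log\frac43$ and $\log3$, so $\Cco=\log4$. Under PF, let $A_{ji}$ be a fresh message bit. Transmitter $j$ computes $N_{ji}$ from the feedback and sets $B_{j,i+1}=N_{ji}$. Then $L_{i+1}=(N_{1i},N_{2i})$, and the receiver recovers both bits without error. Hence $C_\PF=\log4$.

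The MAC has distinct rows, and it is dominated by
\[
T_j=(A_j\oplus N_j,\ N_k,\ B_j).
\]
Given $N_k=0$ the bit $N_j$ is uniform, and given $N_k=1$ it is $0$. The first two coordinates of $T_j$ thus reveal $A_j$ with probability $1/3$ and are useless otherwise, so
\begin{equation}\label{eq:third}
I(X_j;T_j|U)\le\tfrac13\log2+H(B_j|U).
\end{equation}
Suppose a distribution in \eqref{eq:Rv} has $I(X_1,X_2;Y)=\log4$. Then $I(B_1,B_2;L)=\log3$, which forces $\Pr(B_1=B_2=1)=0$. Since $B_1$ and $B_2$ are independent given $U$, for each value of $U$ one of them is identically $0$. Thus $H(B_1|U)+H(B_2|U)\le\log2$, and \eqref{eq:third} gives $R_1+R_2\le\frac53\log2$. No point of $\cR(v_1,v_2)$ has sum-rate $\log4$, and Theorem~\ref{thm:coop} gives the first claim.

For the second claim we use the relay argument of \cite[Theorem~5]{KEL}. Under PF the cut-set bound gives $R_1\le\max I(X_1;Y|X_2)\le\frac43\log2$. Under IF or DF, compress-forward \cite[Ch.~16]{EK} with transmitter 2 as the relay achieves
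\[
\min\{I(X_1,X_2;Y)-I(Y';V|X_1,X_2,Y),\ I(X_1;V,Y|X_2)\}
\]
for independent inputs, where $Y'$ is the relay's copy of the output and $V$ is its description. Take $X_1$ uniform, $A_2=0$, and $\Pr(B_2=1)=\alpha$. Let $V=Y'$ with probability $\beta$, and $V=\mathsf e$ otherwise.

Then $I(X_1;Y|X_2)\ge(1-\alpha)\frac43\log2$. The event $L=01$ has probability $2\alpha/3$ and implies $B_2=1$, so $I(X_2;Y)\ge\frac23\alpha\log\frac1\alpha$. With probability $2/9$, the bit $A_1$ is revealed by $Y'$ and not by $Y$. The two terms of the minimum therefore exceed $(1-\alpha)\frac43\log2$ by at least
\[
\tfrac23\alpha\log\tfrac1\alpha-\beta\log12\quad\text{and}\quad\tfrac29\beta\log2,
\]
respectively. With $\beta=\alpha\sqrt{\log(1/\alpha)}$ and $\alpha$ small, both terms exceed $\frac43\log2$.
\end{IEEEproof}

\section{The two models are within a constant factor}\label{sec:factor}

Although neither of $\cC_\PF$ and $\cC_\IF$ need contain the other, they are never far apart, whatever the number of users.

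\begin{theorem}\label{thm:factor}
For every finite-alphabet MAC with $K\ge2$ transmitters,
\[
\frac{K}{2K-1}\,\cC_\PF\ \subseteq\ \cC_\IF\ \subseteq\ 2\,\cC_\PF .
\]
For each $K\ge2$, the supremum of $C_\IF/C_\PF$ over channels with $C_\PF>0$ is $2$.
\end{theorem}

\begin{IEEEproof}
Let $(R_1,\ldots,R_K)\in\cC_\PF$ have sum $R$, and write $X_{-j}$ for all inputs but the $j$th. By the cut-set bound there is a single joint input distribution with
\begin{equation}\label{eq:cut}
R\le I(X;Y),\qquad R_j\le I(X_j;Y|X_{-j})\quad\text{for all }j.
\end{equation}
After scaling the rates by $1-\epsilon$, we may assume that these inequalities are strict whenever their left sides are positive. We build an IF code with $K+1$ phases.

Phase $0$ has length $(K-1)n$. The transmitters run a PF code of these rates with $Y'$ in place of $Y$, and each applies its decoder to $Y'$. The receiver ignores this phase. With high probability all transmitters now share $(K-1)nR$ nats of messages. They split these into $K$ pieces, the $j$th of size $n(R-R_j)$.

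Phase $j\in[1:K]$ has length $n$ and uses superposition coding. Piece $j$ selects a codeword $x_{-j}^n$, drawn from $p(x_{-j})$, which the other transmitters send together. Transmitter $j$ uses the piece and a new message of $nR_j$ nats to select $x_j^n$, drawn from $p(x_j|x_{-j})$. By \eqref{eq:cut} and the packing lemma \cite{EK}, the receiver decodes the piece and the new message. In all, user $j$ delivers $KnR_j$ nats in $(2K-1)n$ channel uses. This is the first inclusion.

For the second, simulate an IF code under PF by sending each input twice. The transmitters use only the first output, and the receiver uses only the second.

For sharpness it suffices to take $K=2$, since further users can be given a single input letter. Let $X_1=(A,B_1)$ and $X_2=B_2$, where $A\in[1:q]$ and $B_j\in[1:q]\cup\{\mathsf e\}$. The output is $(F,L)$. We set $F=A$ with probability $\theta$, and $F=\mathsf e$ otherwise. We set $L=B_1$ if $B_1=B_2$, and $L=\mathsf e$ otherwise. Given either input, $L$ takes at most two values, so \eqref{eq:cut} gives $C_\PF\le\theta\log q+2\log2$. Under IF, both transmitters set $B_{ji}=F'_{i-1}$. The receiver then gets two independent looks at $A$, so $C_\IF\ge(2\theta-\theta^2)\log q$. Let $q\to\infty$ and then $\theta\to0$.
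\end{IEEEproof}

\section{Gaussian channels}\label{sec:gauss}

Now let $Y=X_1+X_2+Z$, where $Z\sim\mathcal N(0,1)$ and $\frac1n\sum_i\E X_{ji}^2\le P$ for $j=1,2$. The feedback is $Y_j=X_1+X_2+Z_j$. Under IF and DF, the standard normal noises $Z_1,Z_2$ are independent of $Z$. They are equal under IF and independent under DF.

Ozarow \cite{Oz} showed that $C_\PF(P)=\log r$, where $r=1+P(1-\rho^2)$ and $r^2=1+2P(1+\rho)$ for some $\rho\in[0,1]$. Eliminating $\rho$ gives
\begin{equation}\label{eq:oz}
4P=r^2+r-1-1/r .
\end{equation}
We set $C_\PF(P)=0$ for $P\le0$. The CL sum-rate, which is achievable under DF \cite{CL,Car}, is
\begin{equation}\label{eq:cl}
C_\CL(P)=\log\big(2\sqrt{P+1}-1\big).
\end{equation}

\begin{theorem}\label{thm:gauss}
For the two-user Gaussian MAC with unit noise and equal powers $P>0$,
\begin{align}
C_\PF(P-\tfrac12)&\le C_\IF(P)\le C_\PF(P+\tfrac12),\label{eq:gIF}\\
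C_\CL(P)&\le C_\DF(P)\le C_\CL(P+1).\label{eq:gDF}
\end{align}
Consequently $C_\DF(P)<\min\{C_\IF(P),C_\PF(P)\}$ for all $P\ge19$, and as $P\to\infty$,
\begin{align*}
C_\IF(P)&=\tfrac12\log(4P)-\tfrac1{4\sqrt P}+O(1/P),\\
C_\DF(P)&=\tfrac12\log(4P)-\tfrac1{2\sqrt P}+O(1/P).
\end{align*}
\end{theorem}

In the code below, the sum $X_1+X_2$ is a codeword that does not depend on the feedback. The feedback serves only to split this sum almost evenly between the transmitters, which saves power. Its noise ends up in $X_1-X_2$, where the receiver cannot see it. This is the possibility that the distinct-rows assumption of Theorem~\ref{thm:coop} excludes.

\begin{IEEEproof}
The upper bounds are proved in Appendix~\ref{app:gauss}. We prove the lower bound in \eqref{eq:gIF}. Let $P>\frac12$ and $\log r=C_\PF(P-\frac12)$, so that $r>1$ and $4P=r^2+r+1-1/r$. Put
\[
\sigma^2=\frac{r^2}2,\qquad g^2=\frac{r^3}{r^2-2r+2}>r .
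\]

\emph{Codebook generation:} There are $L$ blocks of length $n$. For $b\in[2:L]$, transmitter $j$ has a message of rate $R_j$, where $R_1=R_2<\frac12\log r$. For $b=1$ its message is constant. The message for block $b$ selects a codeword $W_{j,b}$. The codebooks for different $(j,b)$ are independent, with i.i.d.\ $\mathcal N(0,\sigma^2(1-g^{-2}))$ entries. Draw also independent i.i.d.\ $\mathcal N(0,\sigma^2)$ vectors $A_{L+1},B_{L+1}$, known to everyone. For $b=L,\ldots,1$ define
\[
A_b=W_{1,b}+A_{b+1}/g,\qquad B_b=W_{2,b}-B_{b+1}/g .
\]
Transmitter 1 knows every $A_b$ in advance, and transmitter 2 knows every $B_b$. Over the random codebooks, $A_b$ and $B_b$ are independent with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries.

\emph{Encoding:} In block $b$ the inputs are
\[
X_{1,b}=A_b-V_b,\qquad X_{2,b}=B_b+V_b,
\]
with $V_1=0$. Before block $b\ge2$, each transmitter has decoded the other's codeword for block $b-1$. Writing $Z'$ for the common feedback noise, both can form
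\[
Y'_{b-1}-W_{1,b-1}-W_{2,b-1}=(A_b-B_b)/g+Z'_{b-1}.
\]
They let $2V_b$ be the linear minimum mean-square error estimate of $A_b-B_b$ from this vector. We analyze the system in which all earlier decisions are correct. The actual system agrees with it up to the first error, so a union bound over the finitely many decisions suffices.

\emph{Decoding at the transmitters:} After block $b$, transmitter 2 forms $Y_b'-B_b=W_{1,b}+A_{b+1}/g+Z_b'$. The last two terms are white Gaussian noise independent of codebook $(1,b)$. It therefore decodes $W_{1,b}$ reliably, because
\[
R_1<\tfrac12\log r=\tfrac12\log\frac{1+\sigma^2}{1+\sigma^2/g^2}.
\]
Transmitter 1 decodes $W_{2,b}$ in the same way.

\emph{Decoding at the receiver:} The receiver proceeds backward, for $b=L,\ldots,2$. Knowing $A_{b+1}$ and $B_{b+1}$, it obtains from $Y_b$ and $Y_{b-1}$ the vectors
\begin{align*}
&(W_{1,b}+W_{2,b})+Z_b,\\
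&(W_{1,b}-W_{2,b})/g+(W_{1,b-1}+W_{2,b-1}+Z_{b-1}).
\end{align*}
Treating the last term of each line as noise gives a two-output Gaussian MAC. Its noises are independent of each other and of the codebooks for block $b$. The sum and the difference of the codewords are independent, each of variance $\tau=r^2(1-g^{-2})$. The sum-rate constraint is thus
\begin{align*}
&\tfrac12\log(1+\tau)+\tfrac12\log\Big(1+\frac{\tau g^{-2}}{1+\tau}\Big)\\
&\qquad=\tfrac12\log\big(1+r^2(1-g^{-4})\big)\ge\log r .
\end{align*}
The two single-rate constraints are equal, and they add up to at least the sum-rate constraint. Both messages are therefore decoded, which gives $A_b$ and $B_b$.

\emph{Power:} For $b\ge2$, the sum $X_{1,b}+X_{2,b}=A_b+B_b$ has variance $r^2$. The difference $X_{1,b}-X_{2,b}$ is the estimation error. It is independent of the sum, and its variance is
\[
\frac1{r^{-2}+g^{-2}}=\frac{r^3}{r^2-r+2}<r+1-\frac1r,
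\]
since $(r^2+r-1)(r^2-r+2)=r^4+3r-2$. Each input thus has variance strictly below $P$. For large $L$, this remains true of the average that includes block $1$. A transmitter that would exceed the energy $nLP$ sends zeros instead, which has vanishing probability by the law of large numbers. Fixing good codebooks and letting $L\to\infty$ proves $C_\IF(P)\ge\log r$.

The expansions follow from \eqref{eq:oz}--\eqref{eq:gDF}. For the strict inequality, let $P\ge19$ and $s=2\sqrt{P+2}-1>8$. Then $4P=s^2+2s-7>s^2+s+1-1/s$, so $C_\PF(P-\frac12)>\log s\ge C_\DF(P)$.
\end{IEEEproof}

At low power, where an additive constant is a coarse measure, pooling puts IF strictly ahead of PF. Bursty compress-forward is known to save energy on relay channels \cite{EMZ}. We use an on-off version of it in which the transmitters send the description coherently.

\begin{theorem}\label{thm:low}
For the same Gaussian MAC there are $c,P_0>0$ such that, for all $0<P\le P_0$,
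\[
\cC_\PF\subseteq[0,P/2]^2\subsetneq[0,(1+c)P/2]^2\subseteq\cC_\IF .
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\section{Conclusions and open problems}

The answer to Question~\ref{q:main} is that innovation is sometimes necessary, and that on a finite $K$-user MAC it is worth at most a factor $2-1/K$. For the sum-rate of the symmetric Gaussian MAC, it is worth at most half a unit of power, while the value of sharing the feedback signal is unbounded.

We have not shown that the constant $K/(2K-1)$ is optimal. The gap in Theorem~\ref{thm:sep} comes from a compactness argument, so for two users we know only that the supremum of $C_\PF/C_\IF$ lies in $(1,3/2]$. For the Gaussian MAC, $C_\IF-C_\PF$ is positive at low power and $O(1/P)$ at high power, but its sign at high power remains open. We have not treated unequal powers.

\appendices

\section{Proof of Theorem~\ref{thm:md}}\label{app:md}

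We use Marton's inequality \cite{Mar}: if $\mu$ is a product distribution on strings of length $n$ and $\nu$ is any distribution on them, then $\mu$ and $\nu$ have a coupling whose expected Hamming distance is at most $\sqrt{nD(\nu\|\mu)/2}$.

We may assume that the rows of $v_1$ are linearly independent. Otherwise, append to its output a symbol that equals $x_1$ with probability $\lambda$ and $\mathsf e$ with probability $1-\lambda$. The new pair still dominates, the rows become linearly independent, and $I(X_1;T_1|U)$ grows by at most $\lambda\log|\cX_1|$. Since $\cR(v_1,v_2)$ is closed, we can let $\lambda\to0$ at the end.

\emph{Two representations of the feedback:} By domination, there are independent finite random variables $\Theta_k,\Xi_j$ and functions $\alpha_k,\beta_j$ such that $\alpha_k(x_k,\Theta_k)\sim v_k(\cdot|x_k)$ and
\[
\phi_j(x,N_j):=\beta_j\big(x_j,\alpha_k(x_k,\Theta_k),\Xi_j\big)\sim p(\cdot|x),
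\]
where $N_j=(\Theta_k,\Xi_j)$. Fix $j$, and run the code with the feedback of transmitter $j$ generated as $Y_{ji}=\phi_j(X_i,N_{ji})$, where $N_j^n$ is i.i.d.\ and independent of $M$. The other transmitter gets the same feedback under PF and IF, and an independent output under DF.

This defines a distribution of $(M,X^n,N_j^n)$ for each $j$. Both have the true marginal on $(M,X^n)$. Since the codes are message-determined,
\[
I(N_j^n;M,X^n)=I(N_j^n;X^n|M)=o(n).
\]

\emph{Redrawing the noise:} Apply Marton's inequality for each value of $(M,X^n)$, and average using Jensen's inequality. We obtain $\tilde N_j^n=(\tilde\Theta_k^n,\tilde\Xi_j^n)$, distributed as $N_j^n$ and independent of $(M,X^n)$, at expected Hamming distance $o(n)$ from $N_j^n$.

Now put everything on one probability space, making $(N_1^n,\tilde N_1^n)$ and $(N_2^n,\tilde N_2^n)$ conditionally independent given $(M,X^n)$. Then $(M,X^n)$, $\tilde N_1^n$, and $\tilde N_2^n$ are mutually independent. The sequences $Y_1^n$ and $Y_2^n$ need no longer be equal, even under PF or IF. However, the relation $X_{ji}=f_{ji}(M_j,Y_j^{i-1})$ involves only $(M,X^n,N_j^n)$, so it still holds for both $j$.

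Define
\[
\tilde Y_{ji}=\phi_j(X_i,\tilde N_{ji}),\qquad T_{ki}=\alpha_k(X_{ki},\tilde\Theta_{ki}).
\]
Let $\Delta$ list the triples $(j,i,Y_{ji})$ with $Y_{ji}\ne\tilde Y_{ji}$. It can be written as a string of length $2n$ over $\cY\cup\{\mathsf e\}$ with $o(n)$ unerased symbols on average, so $H(\Delta)=o(n)$. Put
\[
U_i=(\Delta,\tilde\Xi_1^n,\tilde\Xi_2^n,T^{i-1}),\qquad i\in[1:n+1].
\]
These variables have three properties.

First, $(M_j,U_i)$ determines $X_j^i$, $\tilde Y_j^{i-1}$, and $Y_j^{i-1}$. This follows by induction on $i$: we have $\tilde Y_{ji}=\beta_j(X_{ji},T_{ki},\tilde\Xi_{ji})$, then $\Delta$ gives $Y_{ji}$, and the encoder gives $X_{j,i+1}$.

Second, $(\tilde\Xi_1^n,\tilde\Xi_2^n)$ is independent of $(M,X^n,T^n)$, so
\begin{equation}\label{eq:small}
I(U_1;M,X^n,T^n)\le H(\Delta)=o(n).
\end{equation}

Third, given $(M,X^n,T^{i-1})$, the pair $T_i$ has distribution $v_1(\cdot|X_{1i})v_2(\cdot|X_{2i})$. Hence, by \eqref{eq:small},
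\begin{align}
\sum_iH(T_i|M,U_i)&\ge H(T^n|M,X^n,U_1)\nonumber\\
&\ge\sum_iH(T_i|X_i)-o(n).\label{eq:markov}
\end{align}
By the first property, the same lower bound holds for $\sum_iH(T_i|X_i,U_i)$.

\emph{Rates:} Under PF, $(M,Y_k^n)$ has the distribution of $(M,Y^n)$. Under IF and DF, $(M,\tilde Y_k^n)$ has that distribution. In every case $M_j$ can be decoded from $(M_k,U_{n+1})$. Fano's inequality, \eqref{eq:small}, and \eqref{eq:markov} give
\begin{align}
nR_j&\le\sum_iI(M_j;T_i|M_k,U_i)+o(n)\nonumber\\
&\le\sum_i\big[H(T_i|X_{ki},U_i)-H(T_i|X_i)\big]+o(n).\label{eq:rate}
\end{align}
In the original system we also have the usual bound
\begin{equation}\label{eq:sum}
n(R_1+R_2)\le\sum_iI(X_i;Y_i)+o(n).
\end{equation}

\emph{Dependence balance:} As in \cite{HW}, we use the identity
\begin{align*}
&I(M_1;M_2|U_{i+1})-I(M_1;M_2|U_i)\\
&\quad=H(T_i|M_1,U_i)+H(T_i|M_2,U_i)\\
&\qquad-H(T_i|U_i)-H(T_i|M,U_i).
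\end{align*}
The left side sums to at least $-I(M_1;M_2|U_1)\ge-H(\Delta)$. With the first property and \eqref{eq:markov}, this gives
\begin{align}
\sum_i\big[&H(T_i|X_{1i},U_i)+H(T_i|X_{2i},U_i)\nonumber\\
&-H(T_i|U_i)-H(T_i|X_i)\big]\ge-o(n).\label{eq:db}
\end{align}

\emph{Passing to the limit:} Let $Q$ be an independent uniform time index. The conditional distribution of $(X_Q,T_Q)$ given $(Q,U_Q)$ is a random point of a fixed compact simplex. Along a subsequence it converges in distribution to a random point $U$. Draw $(X,T)$ according to $U$. After division by $n$, each sum of entropies in \eqref{eq:rate} and \eqref{eq:db} converges to its counterpart for $(U,X,T)$, by continuity of entropy on the simplex.

The distribution of $T$ given $X$ is $v_1v_2$, and the remark after \eqref{eq:markov} gives $I(T;U|X)=0$. So $p(t|x,u)=v_1(t_1|x_1)v_2(t_2|x_2)$. Now \eqref{eq:rate} becomes $R_j\le I(X_j;T_j|X_k,U)$, and \eqref{eq:sum} gives $R_1+R_2\le I(X;Y)$ by concavity. After the terms $H(T_j|X_j)$ cancel, \eqref{eq:db} becomes
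\begin{align*}
H(T_2|X_1,U)+H(T_1|X_2,U)&\ge H(T_1,T_2|U)\\
&\ge H(T_1|U)+H(T_2|X_1,U).
\end{align*}
Thus $I(T_1;X_2|U)=0$. Since the rows of $v_1$ are linearly independent, $X_1$ and $X_2$ are independent given $U$. In particular $I(X_j;T_j|X_k,U)=I(X_j;T_j|U)$. The support lemma makes $U$ finite, and so $(R_1,R_2)\in\cR(v_1,v_2)$.

\emph{Separable channels:} Take $v_j$ to be the channel $x_j\mapsto p(\cdot|x_1,x_2)$ for any one $x_k$. Then $I(X_j;T_j|U)=I(X_j;Y|U,X_k)$ in \eqref{eq:Rv}, so $\cR(v_1,v_2)=\cR_\CL$. Conversely, in the codes of \cite{CL} and \cite[Theorem~1]{KEL}, the inputs are a fixed function of the messages unless a transmitter decodes incorrectly, provided that the resolution information is a bin index of the messages, as it is in \cite{KEL}. That binning code works in all three models, since each decoding step uses only one copy of the output. Its transmitters err with probability $\epsilon_n\to0$, so $H(X^n|M)\le\log2+n\epsilon_n\log|\cX_1\times\cX_2|=o(n)$. \hfill\IEEEQED

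\section{Upper bounds in Theorem~\ref{thm:gauss}}\label{app:gauss}

The following lemma says that noise which is almost independent of a signal produces almost as much entropy as independent noise. Its proof follows the method of \cite{LO}.

\begin{lemma}\label{lem:rh}
Let $\E S^2<\infty$, and let $Z,Z'$ be standard normal. Suppose that $Z$ is independent of $(U,S)$ and that $I(Z';U,S)\le\delta<\infty$. Then for $0<t<1$,
\[
h(S+Z|U)-h(S+Z'|U)\le\frac\delta t+\frac12\log\frac1{1-t}.
\]
\end{lemma}

\begin{IEEEproof}
The entropy $h(S+Z'|U)$ is finite, since it is at least $h(Z')-\delta$ and the variance is finite. Let $q_u$ be the density of $S+Z'$ given $U=u$. Let $G$ be an independent standard normal, and put $\bar q_u(y)=\E\,q_u(y+\sqrt t\,G)$, which is also a density.

Borell's reverse hypercontractive inequality \cite{Bo}, with exponents $0$ and $t$, states that for $f\ge0$,
\[
\E_Z\log\E_Gf\big(\sqrt{1-t}\,Z+\sqrt t\,G\big)\ge\frac1t\log\E f(Z)^t .
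\]
By the variational formula for divergence, the right side is at least $\E_\nu\log f-\frac1tD(\nu\|\mathcal N(0,1))$ for any distribution $\nu$ for which these terms are finite. Take $f=q_u(s+\cdot)$, let $\nu$ be the distribution of $Z'$ given $(U,S)=(u,s)$, and average over $(u,s)$. This gives
\begin{align*}
h(S+\sqrt{1-t}\,Z|U)&\le-\E\log\bar q_U(S+\sqrt{1-t}\,Z)\\
&\le h(S+Z'|U)+\delta/t .
\end{align*}
Finally, $I(S;S+Z|U)\le I(S;S+\sqrt{1-t}\,Z|U)$, which says that $h(S+Z|U)\le h(S+\sqrt{1-t}\,Z|U)+\frac12\log\frac1{1-t}$.
\end{IEEEproof}

Consider IF or DF codes achieving $(R_1,R_2)$, and let $R=R_1+R_2$. Put $S_i=X_{1i}+X_{2i}$, $D_i=X_{1i}-X_{2i}$, and
\[
d=\frac1n\sum_i\E D_i^2,\qquad w=\frac1nI(Z_1^n,Z_2^n;Y^n|M).
\]
Thus $w$ is the rate at which the receiver learns about the feedback noise.

\emph{The cost of $w$:} The sequence $S^n$ is a function of $(M,Z_1^n,Z_2^n)$, and its average power is at most $4P-d$. Hence $I(M;Y^n)+nw=I(S^n;Y^n)\le\frac n2\log(1+4P-d)$, and
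\begin{equation}\label{eq:g1}
R\le\tfrac12\log(1+4P-d)-w+o(1).
\end{equation}

\emph{The benefit of $w$:} Write $J_i=Y_{2i}$. Let $W=M_2$ under IF, and $W=(M_2,Z_1^n)$ under DF. In both cases $M_1$, $W$, and $Z_2^n$ are independent. Also, $(M_1,W,J^{i-1})$ and $(M_1,W,Z_2^{i-1})$ determine each other, and they determine $S_i$. With $U_i=(W,J^{i-1},Y_{i+1},\ldots,Y_n)$, telescoping gives
\begin{align}
&I(M_1;Y^n|W)-I(M_1;J^n|W)\nonumber\\
&\qquad=\sum_i\big[I(M_1;Y_i|U_i)-I(M_1;J_i|U_i)\big].\label{eq:tele}
\end{align}
Let $\delta_i=I(Z_{2i};M_1,U_i)$. Then
\[
\sum_i\delta_i\le\sum_iI(Z_{2i};Y^n|M_1,W,Z_2^{i-1})\le nw .
\]
The receiver's noise at time $i$ is not fed back, so it is independent of $(M_1,U_i)$. Since $(M_1,U_i)$ determines $S_i$, the $i$th term of \eqref{eq:tele} equals $h(Y_i|U_i)-h(J_i|U_i)-\delta_i$. By Lemma~\ref{lem:rh} and $\log\frac1{1-t}\le\frac t{1-t}$, this is at most
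\[
\frac{1-t}t\,\delta_i+\frac t{2(1-t)} .
\]
Sum over $i$, take the infimum over $t$, and use Fano's inequality:
\begin{equation}\label{eq:pool}
R_1\le\tfrac1nI(M_1;J^n|W)+\sqrt{2w}+o(1).
\end{equation}
The same holds with the users exchanged.

\emph{What the transmitters can exchange:} We have
\[
I(M_1;J^n|W)=\sum_i\big[h(J_i|W,J^{i-1})-\tfrac12\log2\pi e\big],
\]
and $(W,J^{i-1})$ determines $X_{2i}$. Under IF, we use $J_i-2X_{2i}=D_i+Z_{2i}$ to bound the sum by $\frac n2\log(1+d)$.

Under DF, let $V_i=(X_{1l}+Z_{2l},\,X_{2l}+Z_{1l})_{l<i}$, which is a function of $(W,J^{i-1})$. Then the $i$th term is at most $\frac12\log(1+\sigma_{1i}^2)$, where $\sigma_{ji}^2=\E\operatorname{Var}(X_{ji}|V_i)$. By induction, $X_{ji}$ is a function of $(M_j,V_i)$. Since $Z_1^n$ and $Z_2^n$ are independent, the density of $V_i$ given $M$ is a function of $(m_1,v)$ times a function of $(m_2,v)$. So $X_{1i}$ and $X_{2i}$ are independent given $V_i$ (cf.\ \cite{TU}), and $\sigma_{1i}^2+\sigma_{2i}^2\le\E D_i^2$.

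Adding \eqref{eq:pool} for the two users and using concavity, we get
\begin{equation}\label{eq:g2}
R\le\log(1+d/\kappa)+2\sqrt{2w}+o(1),
\end{equation}
with $\kappa=1$ under IF and $\kappa=2$ under DF.

\emph{Combining the bounds:} Both $d$ and $w$ are bounded, so we pass to a subsequence on which they converge and drop the $o(1)$ terms. Let $r=e^R$ and $x=r\sqrt{2w}$. Using $e^y\ge1+y$, \eqref{eq:g1} and \eqref{eq:g2} give
\[
r^2+x^2\le1+4P-d,\qquad d\ge\kappa(r-2x-1).
\]
Therefore
\[
r^2+\kappa r\le4P+1+\kappa+2\kappa x-x^2\le4P+1+\kappa+\kappa^2 .
\]
Under IF this is $r^2+r-1\le4(P+\frac12)$, so $R\le C_\PF(P+\frac12)$ by \eqref{eq:oz}. Under DF it is $(r+1)^2\le4(P+2)$, so $R\le C_\CL(P+1)$ by \eqref{eq:cl}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Under PF the cut-set bound gives $R_j\le\frac12\log(1+P)\le P/2$. For IF it suffices to find one scheme in which user 1 sends at a positive rate and the two transmitters together spend less than $2$ units of energy per nat. Alternating the roles of the users, and remaining silent for a suitable fraction of the time, then proves the theorem.

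In the first phase transmitter 2 is silent. Transmitter 1 uses a random codebook with i.i.d.\ letters $X$, equal to $a$ with probability $\gamma=e^{-a^2/2-2a}$ and to $0$ otherwise. Both transmitters record
\[
V=\mathbf 1\{Y'>a+2.1\}.
\]
In the second phase they send a Slepian-Wolf bin index of $V^n$, of rate just above $H(V|Y)$, using the same codeword with a small power $\epsilon$ each. This carries $\frac12\log(1+4\epsilon)$ nats for energy $2\epsilon$, so the energy per nat tends to $1$ as $\epsilon\to0$. The receiver recovers $V^n$ and decodes at any rate below $I(X;Y,V)$. It is therefore enough to show that, for some $a$,
\[
\Gamma:=2I(X;Y,V)-H(V|Y)-\gamma a^2>0 .
\]

Since $H(V|Y)=I(X;V|Y)+H(V|X)$ and $2H(X)\ge\gamma(a^2+4a)$,
\[
\Gamma\ge4\gamma a-H(X|Y)-H(X|Y,V)-H(V|X).
\]
We estimate these terms as $a\to\infty$. When $X=a$,
\[
-\log p(X|Y)\le\log\big(1+e^{a(2-Z)}\big)\le\log2+a(2-Z)^+ .
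\]
When $X=0$, we have $-\log p(X|Y)\le\frac\gamma{1-\gamma}e^{aZ-a^2/2}$, which contributes at most $\gamma$ in expectation. With $\mu=\E(2-Z)^+<2.01$, it follows that $H(X|Y)\le\gamma a\mu+O(\gamma)$.

Next, $\Pr(V=1|X=0)\le e^{-(a+2.1)^2/2}\le\gamma e^{-a/10}$. Hence $\Pr(V=1)=O(\gamma)$ and $H(V|X)=O(\gamma)$. To bound $H(X|Y,V)$, predict $X$ by $p(x|Y)$ when $V=0$ and by the uniform distribution when $V=1$. Given $X=a$, the event $V=0$ is independent of $Z$ and has probability $\Pr(Z\le2.1)<0.983$. So $H(X|Y,V)\le0.983\,\gamma a\mu+O(\gamma)$. Altogether,
\[
\Gamma\ge\gamma a\,(4-1.983\cdot2.01)-O(\gamma)\ge0.01\,\gamma a-O(\gamma),
\]
which is positive for large $a$. \hfill\IEEEQED

\end{document}
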